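# Sharp Exponents for Khatri–Rao Subspace Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camaño, Epperly, Meyer & Tropp showed that a Khatri–Rao test matrix of tensor order $\ell$ is an oblivious subspace injection (OSI) for $r$-dimensional subspaces once it has $O(\mathrm C_\nu^\ell r)$ columns. Here $\mathrm C_\nu$ is a fourth moment of the base distribution $\nu$. This paper determines how far that bound can be improved.

Fix an injectivity $\alpha\in(0,1)$ and an isotropic base distribution with slightly more than two moments. For every subspace dimension $r$, the OSI property sets in at embedding dimension $\inf_{0\le\theta\le1}r^\theta \mathrm e^{\ell h(\theta)}$, up to a factor $\exp(O(\sqrt\ell\log\ell))$. The function $h$ involves only one tensor factor. When $r$ is subexponential in $\ell$, the exponent is an entropy. The base then falls from $3$ to about $2.07$ for real Gaussian factors, and from $4/3$ to $2/\sqrt{\mathrm e}$ for spherical factors in $\mathbb C^2$. The proof rests on a two-sided OSI criterion for any isotropic test matrix with iid columns.

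For subexponential $r$, we prove two further results. We find the exact exponential tradeoff between embedding dimension and injectivity when the base distribution is anticoncentrated. We also show that no isotropic test matrix with Kronecker product columns, however dependent, has better exponents than the spherical Khatri–Rao matrix over the same field.

## 1 Introduction

Some matrices are so large that they can only be applied to vectors with Kronecker product structure. The standard way to sketch such a matrix is a Khatri–Rao test matrix, whose columns are Kronecker products of small random vectors. In the worst case, the quality of this sketch decays exponentially with the number of factors.

Camaño, Epperly, Meyer & Tropp [CEMT25] analyzed these sketches through the OSI property, which suffices for constant-factor low-rank approximation and regression. They used their upper bounds to recommend one base distribution over another. This paper finds the true rates.

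**Theory.** At constant injectivity, we give matching exponents for every subspace dimension. In general, both the fourth-moment base and the linear dependence on $r$ can be improved.

**Design.** The spherical distribution is recommended in [CEMT25]. For subexponential $r$, we prove that its exponents are optimal among all isotropic test matrices with Kronecker product columns.

**Why it matters.** Each column costs one matrix–vector product, so a smaller base gives an exponential saving. The lower bounds show where the OSI framework reaches its limit for these sketches.

### 1.1 Context: Subspace injections with tensor structure

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. Both definitions below follow [CEMT25].

**Definition 1.1 (OSI).** A random matrix $\Omega\in\mathbb F^{d\times k}$ is an *$(r,\alpha)$-OSI* if $\mathbb E[\Omega\Omega^*]=I$ and, for each fixed $r$-dimensional subspace $\mathcal V$,
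$$\mathbb P\big\{\|\Omega^*x\|^2\ge\alpha\|x\|^2\text{ for all }x\in\mathcal V\big\}\ge\tfrac{19}{20}.$$

**Definition 1.2 (Khatri–Rao test matrix).** Let $\nu\in\mathbb F^{d_0}$ satisfy $\mathbb E[\nu\nu^*]=I$. Put $\omega=\nu_1\otimes\cdots\otimes\nu_\ell$, where the $\nu_i$ are iid copies of $\nu$. The *Khatri–Rao test matrix* is $\Omega=k^{-1/2}[\omega_1\ \cdots\ \omega_k]$, where the $\omega_j$ are iid copies of $\omega$.

Throughout, $\ell\ge2$, and the base distribution is fixed and satisfies
$$\mathbb E\big[\|\nu\|^2\log^2\|\nu\|\big]<\infty.\tag{1.1}$$
For a unit vector $a\in\mathbb F^{d_0}$, write $X_a=|\langle\nu,a\rangle|^2$.

There are two guarantees in [CEMT25, Thms. 5.1 and 5.2]. The first gives $\alpha=1/2$ at $k=O(\mathrm C_\nu^\ell r)$, where $\mathrm C_\nu=\max_a\mathbb E X_a^2$. The second gives $\alpha=\mathrm c^\ell$ at $k=O(r)$ for certain real continuous distributions, with an unspecified base $\mathrm c$. The recent survey [EKN26] also uses the fourth-moment bound.

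Meyer, Swartworth & Woodruff [MSW25] proved that some exponential loss is unavoidable. Work on two-sided embeddings, such as [BM26], concentrates on the dependence on $r$ at a fixed tensor order. Tensor-train sketches avoid the exponential loss by giving up Kronecker product columns [CDJ26, CEMT26].

### 1.2 Constant injectivity: The exact exponent

A *density matrix* is a positive semidefinite (psd) matrix with trace one. For $0\le\theta\le1$, define
$$h(\theta)=\sup_{a,\sigma}\ \mathbb E\big[X_a\log(\nu^*\sigma^\theta\nu)\big].\tag{1.2}$$
The supremum runs over unit vectors $a\in\mathbb F^{d_0}$ and $d_0\times d_0$ density matrices $\sigma$. We use the conventions $\sigma^0=I$ and $0\log0=0$. Set
$$\mathcal E(\ell,r)=\inf_{0\le\theta\le1}\big\{\theta\log r+\ell\,h(\theta)\big\}.$$

**Theorem 1.3 (Khatri–Rao: Threshold for constant injectivity).** *Assume (1.1), and fix $\alpha\in(0,1)$. There is a constant $C=C(\nu,\alpha)$ such that the following statements hold for all $\ell\ge2$ and all $1\le r\le d_0^\ell$.*

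1. ***Sufficiency.*** *If $\log k\ge\mathcal E(\ell,r)+C\sqrt\ell\log\ell$, the Khatri–Rao test matrix is an $(r,\alpha)$-OSI.*
2. ***Necessity.*** *If $\log k\le\mathcal E(\ell,r)-C\sqrt\ell\log\ell$, it is not an $(r,\alpha)$-OSI.*

At $\theta=1$, the inequality $x\log(y/x)\le y-x$ shows that $\sigma=aa^*$ is optimal in (1.2). Hence
$$h(1)=H:=\max_{\|a\|=1}\mathbb E[X_a\log X_a].$$
Since $h$ is nonincreasing, $\ell H\le\mathcal E(\ell,r)\le\ell H+\log r$. Thus $k=r\,\mathrm e^{H\ell+o(\ell)}$ columns always suffice, and the base $\mathrm e^H$ is exact when $\log r=o(\ell)$.

**Table 1. Base distributions: Exact exponents for subexponential $r$.** The Gaussian rows hold for every $d_0$. The other rows have $d_0=2$. The last column belongs to Theorem 1.4. See Appendix A for the calculations.

| Base distribution | Earlier base $\mathrm C_\nu$ | Exact base $\mathrm e^{H}$ | Injectivity base $\mathrm e^{-G}$ at $k=O(r)$ |
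|---|---|---|---|
| Real Gaussian | $3$ | $\approx2.074$ | $\approx0.281$ |
| Real Rademacher | $2$ | $2$ | not applicable |
| Real spherical | $3/2$ | $\mathrm e/2\approx1.359$ | $1/2$ |
| Complex Gaussian | $2$ | $\approx1.526$ | $\approx0.561$ |
| Complex Rademacher | $3/2$ | $\sqrt2\approx1.414$ | not applicable |
| Steinhaus | $3/2$ | $\mathrm e/2\approx1.359$ | $1/2$ |
| Complex spherical | $4/3$ | $2/\sqrt{\mathrm e}\approx1.213$ | $2/\mathrm e\approx0.736$ |

For exponentially large $r$, values $\theta<1$ can give a further saving. Take complex spherical factors with $d_0=2$ and $r=2^{\ell/2}$. The fourth-moment bound is about $1.89^\ell$, and the choice $\theta=1$ gives about $1.72^\ell$. Numerical evaluation of $\mathcal E$ puts the threshold near $1.68^\ell$.

For one fixed Kronecker product vector, the appearance of an entropy is classical. The sketched squared norm is an average of products of iid variables, as in Derrida's random energy model [Der81]. Chatterjee & Diaconis [CD18] proved the corresponding law for importance sampling. Theorem 1.3 treats the worst case over all subspaces of each dimension, and we know of no earlier result that identifies this exponent.

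### 1.3 Small injectivity: The exact tradeoff

Below the threshold, we assume an anticoncentration condition:
$$\sup_{\|a\|=1}\mathbb E\big[\log^2X_a\big]<\infty.\tag{1.3}$$
The Gaussian, spherical and Steinhaus distributions satisfy (1.3). The Rademacher distributions do not. For $0\le s\le1$ and $\gamma\ge0$, define
$$\psi(s)=\log\min_{\|a\|=1}\mathbb EX_a^s,\qquad G=-\inf_{\|a\|=1}\mathbb E\log X_a,\qquad A(\gamma)=\inf_{0<s\le1}\frac{(1-s)\gamma+\psi(s)}s.$$
Section 5.1 shows that $A$ is uniformly continuous, that $A(0)=-G$, and that $A(\gamma)=0$ for $\gamma\ge H$.

**Theorem 1.4 (Khatri–Rao: Embedding dimension versus injectivity).** *Assume (1.1) and (1.3). Let $\alpha_\star$ be the supremum of the $\alpha$ for which the Khatri–Rao test matrix is an $(r,\alpha)$-OSI. There are a universal constant $\mathrm C_0$ and a constant $C=C(\nu)$ such that, for $1\le r\le d_0^\ell$ and $k\ge\mathrm C_0r$,*
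$$\ell A\Big(\frac{\log(k/r)}\ell\Big)-C\ell^{3/4}\ \le\ \log\alpha_\star\ \le\ \ell A\Big(\frac{\log k}\ell\Big)+C\sqrt\ell .$$
*The two sides agree up to $o(\ell)$ when $\log r=o(\ell)$.*

For subexponential $r$, this result identifies $\mathrm e^{-G}$ as the best base in the second guarantee of [CEMT25]. It also covers the complex field and all embedding dimensions between the two guarantees.

### 1.4 The spherical distribution is optimal

The spherical distribution is uniform on the sphere of radius $\sqrt{d_0}$ in $\mathbb F^{d_0}$. We mark its quantities with the subscript "sph".

**Theorem 1.5 (Kronecker product columns: A universal barrier).** *Let $\Omega\in\mathbb F^{d_0^\ell\times k}$ be an $(r,\alpha)$-OSI with $r\ge1$ and $0<\alpha\le1$. Suppose each column is a Kronecker product of $\ell$ vectors in $\mathbb F^{d_0}$. No independence is assumed. Then, with $C=C(d_0)$,*
$$\log\alpha\le\ell A_{\rm sph}\Big(\frac{\log k}\ell\Big)+C\sqrt\ell\qquad\text{and}\qquad\log k\ge\ell H_{\rm sph}-\big(C+\log(1/\alpha)\big)\sqrt\ell .$$

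When $\log r=o(\ell)$, Theorems 1.3 and 1.4 show that the spherical Khatri–Rao matrix attains these exponents. In that regime, correlating the factors, orthogonalizing the columns, or reweighting them cannot improve the exponents.

### 1.5 How to decide the OSI property

**Intuition: Which columns count?** Fix a subspace and a unit vector $u$ in it. A column may have a large inner product with $u$ and still contribute nothing to injectivity. This happens when its projection onto the subspace is very long, because a tiny perturbation of $u$ then cancels the inner product. What matters is the length of this projection, with each column weighted by how much of $u$ it sees. A related cancellation drives the lower bound for sparse test matrices in [HRT26].

**Tensorization.** We bound the length of the projection by a product with one term per tensor factor. At $\theta=1$, this is the chain rule for sequential quantum measurements, familiar from the study of entanglement-breaking channels [Sho02]. For $\theta<1$, we use Petz's relative modular operator argument [Pet86]. The resulting inequality is related to the Minkowski trace inequality of Carlen & Lieb [CL99].

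### 1.6 Outline

Section 2 proves the criterion for iid columns, and Section 3 develops the tensorization. Sections 4, 5 and 6 prove Theorems 1.3, 1.4 and 1.5. Section 7 concludes.

### 1.7 Notation and terminology

Logarithms are natural. We write $\langle x,y\rangle=x^*y$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_{S_p}$ is the Schatten norm, and $\preceq$ is the psd order. The letter $C$ denotes a constant that may change between appearances. It depends only on $\nu$ unless we say otherwise.

Let $\omega$ be an isotropic random vector, and let $P_{\mathcal V}$ be the orthogonal projector onto a subspace $\mathcal V$. The *leverage* of $\omega$ is $Y_{\mathcal V}=\|P_{\mathcal V}\omega\|^2$. For a unit vector $u$, the *size-biased law* is
$$\mu_u(S)=\mathbb E\big[|\langle\omega,u\rangle|^2\mathbf 1_S\big].$$
By isotropy, $\mu_u$ is a probability measure.

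## 2 Test matrices with iid columns: A two-sided criterion

This section does not use tensor structure.

**Theorem 2.1 (OSI via size-biased leverage).** *Let $\omega\in\mathbb F^d$ be isotropic, and let $\Omega=k^{-1/2}[\omega_1\ \cdots\ \omega_k]$, where the $\omega_j$ are iid copies of $\omega$. Fix $\alpha\in(0,1)$, a level $K>0$, and a nonzero subspace $\mathcal V$ of dimension at most $r$. Let $\mathcal I$ be the event that $\|\Omega^*x\|^2\ge\alpha\|x\|^2$ for all $x\in\mathcal V$.*

1. *Suppose $\mu_u\{Y_{\mathcal V}>K\}\le(1-\alpha)/2$ for every unit $u\in\mathcal V$. If $k\ge16(1-\alpha)^{-2}K\log(20r)$, then $\mathbb P(\mathcal I)\ge19/20$.*
2. *Suppose $\mu_u\{Y_{\mathcal V}\le K\}\le\alpha/40$ for some unit $u\in\mathcal V$. If $k\le(\alpha/40)^3K$, then $\mathbb P(\mathcal I)\le3/4$.*

Part 1 is a standard truncation argument. Its logarithm is needed for coordinate sampling. If all unit marginals have fourth moment at most $h_4$, then $\mu_u\{Y_{\mathcal V}>K\}\le h_4r/K$, so part 1 recovers Oliveira's bound [Oli16] up to this logarithm. Part 2 supplies the converse.

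**Imported Theorem 2.2 (Matrix Chernoff [Tro12, Thm. 1.1 and Rem. 5.3]).** *Let $W_j$ be independent psd $n\times n$ matrices with $\|W_j\|\le b$. Put $m=\lambda_{\min}(\sum_j\mathbb EW_j)$. For $0\le\delta\le1$,*
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum\nolimits_jW_j\Big)\le(1-\delta)m\Big\}\le n\,\mathrm e^{-\delta^2m/(2b)}.$$

*Proof of Theorem 2.1.* Work inside $\mathcal V$. Put $z_j=k^{-1/2}P_{\mathcal V}\omega_j$, so that $\mathbb E[z_jz_j^*]=I/k$. Call column $j$ *heavy* if $\|z_j\|^2>K/k$, and *light* otherwise. Let $\chi_j$ be the indicator that column $j$ is heavy.

For part 1, apply Imported Theorem 2.2 to $W_j=(1-\chi_j)z_jz_j^*$ with $b=K/k$ and $\delta=(1-\alpha)/2$. The hypothesis gives $m\ge(1+\alpha)/2$, so $(1-\delta)m\ge\alpha$. The failure probability is at most $r\exp(-(1-\alpha)^2k/(16K))\le1/20$.

For part 2, put $\eta=\alpha/40$. Heavy columns satisfy $\|z_j\|^2>\eta^{-3}$. Define
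$$B=\sum\nolimits_j\chi_jz_jz_j^*,\qquad R=(I+\eta^2B)^{-1},\qquad x=Ru.$$
Let $R_j$ be the same inverse with column $j$ omitted, so $R_j$ is independent of $z_j$.

*The vector $x$ is close to $u$.* We have $(I-R)^2\preceq I-R\preceq\eta^2B$ and $\mathbb EB\preceq I$. Therefore
$$\mathbb E[I-R]\preceq\eta^2I\qquad\text{and}\qquad\mathbb E\|Ru-u\|^2\le\eta^2.\tag{2.1}$$
The same bounds hold for each $R_j$.

*Light columns.* If column $j$ is light, then $x=R_ju$. The hypothesis, independence and (2.1) give
$$\mathbb E\sum_j(1-\chi_j)|z_j^*x|^2\le2\sum_j\mathbb E\big[(1-\chi_j)|z_j^*u|^2\big]+2\sum_j\mathbb E|z_j^*(R_ju-u)|^2\le2\eta+2\eta^2.$$

*Heavy columns.* Put $D_j=1+\eta^2z_j^*R_jz_j\ge1$. Since $RBR\preceq BR$, the Sherman–Morrison formula yields
$$x^*Bx\le u^*BRu=\sum_j\chi_j\frac{(u^*z_j)(z_j^*R_ju)}{D_j}.$$
Condition on a heavy $z_j$. By (2.1) and Markov's inequality, $z_j^*(I-R_j)z_j\le\|z_j\|^2/2$ except with probability $2\eta^2$. When this inequality holds, $D_j\ge1/(2\eta)$. Hence $\mathbb E[D_j^{-2}\mid z_j]\le6\eta^2$. By Cauchy–Schwarz,
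$$\mathbb E[x^*Bx]\le\Big(\sum_j\mathbb E\frac{\chi_j|u^*z_j|^2}{D_j^2}\Big)^{1/2}\Big(\sum_j\mathbb E|z_j^*R_ju|^2\Big)^{1/2}\le\sqrt6\,\eta .$$

Adding the two contributions gives $\mathbb E\|\Omega^*x\|^2\le7\eta$. On the event $\mathcal I$, either $\|x-u\|>1/2$ or $\|\Omega^*x\|^2\ge\alpha/4$. Markov's inequality now gives $\mathbb P(\mathcal I)\le4\eta^2+28\eta/\alpha\le3/4$. ∎

## 3 Basic technical observation: One tensor factor at a time

To apply Theorem 2.1, we must control the leverage of a Kronecker product vector on a subspace that has no product structure.

**Imported Theorem 3.1 (Operator Jensen inequality [Han80]).** *If $\Delta$ is psd, $J$ is a linear isometry, and $0<\theta\le1$, then $J^*\Delta^\theta J\preceq(J^*\Delta J)^\theta$.*

**Lemma 3.2 (Contracting one factor).** *Let $M$ be a psd matrix on $\mathbb F^{d_0}\otimes\mathbb F^n$, and let $0<\theta\le1$. There is a density matrix $\sigma$ on $\mathbb F^{d_0}$ such that*
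$$\big\|(v\otimes I)^*M(v\otimes I)\big\|_{S_{1/\theta}}\le\|M\|_{S_{1/\theta}}\cdot v^*\sigma^\theta v\qquad\text{for all }v\in\mathbb F^{d_0}.$$
*Equality holds when $\theta=1$.*

*Proof.* The case $M=0$ is trivial. Otherwise, rescale so that $M=Z^\theta$ for a density matrix $Z$. Let $\sigma$ be the partial trace of $Z$, which is determined by
$$v^*\sigma v=\operatorname{Tr}[(v\otimes I)^*Z(v\otimes I)].$$
This identity settles the case $\theta=1$.

Fix a positive definite density matrix $\rho$ on $\mathbb F^n$. Equip the $d_0n\times n$ matrices with the Frobenius inner product, and define
$$Jv=(v\otimes I)\rho^{1/2},\qquad\Delta(N)=ZN\rho^{-1}.$$
The map $J$ is an isometry. The operator $\Delta$ is psd, with $\Delta^\theta(N)=Z^\theta N\rho^{-\theta}$. Thus
$$\langle Jv,\Delta^\theta Jv\rangle=\operatorname{Tr}\big[(v\otimes I)^*Z^\theta(v\otimes I)\rho^{1-\theta}\big].$$
The same calculation with exponent one gives $J^*\Delta J=\sigma$. By Imported Theorem 3.1, the displayed trace is at most $v^*\sigma^\theta v$. By Schatten duality, its supremum over $\rho$ is the norm in the statement. ∎

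A sequence of matrices is *predictable* if its $i$th term is a function of $\nu_1,\dots,\nu_{i-1}$.

**Corollary 3.3 (Product representations).** *Let $\omega=\nu_1\otimes\cdots\otimes\nu_\ell$. Fix a unit vector $u$, a subspace $\mathcal V$ of dimension at most $r$, and $0\le\theta\le1$. There are predictable density matrices $\tau_i$ and $\sigma_i$ with*
$$|\langle\omega,u\rangle|^2=\prod_{i=1}^\ell\nu_i^*\tau_i\nu_i\qquad\text{and}\qquad Y_{\mathcal V}\le r^\theta\prod_{i=1}^\ell\nu_i^*\sigma_i^\theta\nu_i.\tag{3.1}$$
*Under $\mu_u$, the conditional law of $\nu_i$ given the past has density $\nu^*\tau_i\nu$ with respect to the base distribution.*

*Proof.* Apply Lemma 3.2 along the sequence $M_i=(\nu_i\otimes I)^*M_{i-1}(\nu_i\otimes I)$. For the identity, start from $M_0=uu^*$ and use exponent one. For the inequality, start from $M_0=P_{\mathcal V}$, whose $S_{1/\theta}$ norm is at most $r^\theta$. When $\theta=0$, the inequality just says $Y_{\mathcal V}\le\|\omega\|^2$.

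By isotropy, each factor $\nu_i^*\tau_i\nu_i$ has conditional mean one under $\mathbb P$. The last assertion follows. ∎

## 4 First result: The threshold for constant injectivity

Both halves of the proof use a regularization. For a density matrix $\sigma$, put
$$\tilde\sigma=\frac{\sigma+I/(d_0\ell)}{1+1/\ell}.$$
This is again a density matrix. For $0\le\theta\le1$,
$$\sigma^\theta\preceq(1+1/\ell)\,\tilde\sigma^\theta\qquad\text{and}\qquad(2d_0\ell)^{-1}I\preceq\tilde\sigma^\theta\preceq I.\tag{4.1}$$
Every density matrix $\tau$ satisfies $\nu^*\tau\nu\le\|\nu\|^2$. Hence (1.1) and (4.1) imply
$$\mathbb E\big[(\nu^*\tau\nu)\log^2(\nu^*\tilde\sigma^\theta\nu)\big]\le C\log^2\ell.\tag{4.2}$$

### 4.1 Sufficiency: No subspace has larger leverage

**Proposition 4.1 (Leverage: Upper bound).** *For each $\eta\in(0,1)$, there is $C=C(\nu,\eta)$ such that every subspace $\mathcal V$ of dimension at most $r$ and every unit vector $u$ satisfy*
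$$\mu_u\big\{\log Y_{\mathcal V}>\mathcal E(\ell,r)+C\sqrt\ell\log\ell\big\}\le\eta.$$

*Proof.* Choose $\theta$ with $\theta\log r+\ell h(\theta)\le\mathcal E(\ell,r)+1$. Take $\tau_i$ and $\sigma_i$ from Corollary 3.3, and put $L_i=\log(\nu_i^*\tilde\sigma_i^\theta\nu_i)$. By (3.1) and (4.1),
$$\log Y_{\mathcal V}\le\theta\log r+1+\sum\nolimits_iL_i.$$

Each $\tau_i$ is a convex combination of rank-one projectors. So definition (1.2) bounds the conditional mean of $L_i$ under $\mu_u$ by $h(\theta)$. By (4.2), the conditional variance is at most $C\log^2\ell$. Subtract the conditional means, and apply Chebyshev's inequality to the resulting martingale. ∎

### 4.2 Necessity: A subspace that attains the bound

**Proposition 4.2 (Leverage: Lower bound).** *For each $\eta\in(0,1)$, there is $C=C(\nu,\eta)$ with the following property. For every $1\le r\le d_0^\ell$, there are a subspace $\mathcal V$ of dimension at most $r$ and a unit vector $u\in\mathcal V$ with*
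$$\mu_u\big\{\log Y_{\mathcal V}\le\mathcal E(\ell,r)-C\sqrt\ell\log\ell\big\}\le\eta.$$

The subspace is spanned by one Kronecker product vector and a "typical set" of product basis vectors.

*Proof.* **Step 1: Near-optimizers.** For each $\theta\in\{0,1/\ell,\dots,1\}$, choose a unit vector $a_\theta$ and a density matrix $\sigma_\theta$ such that
$$\mathbb E\big[X_{a_\theta}\log(\nu^*(\sigma_\theta)^\theta\nu)\big]\ge h(\theta)-2/\ell.\tag{4.3}$$
We make the choices as follows.

- For $\theta=0$, take $\sigma_0=I/d_0$.
- For $0<\theta<1$, take a pair within $1/\ell$ of the supremum and regularize its density matrix. By (4.1), this costs at most another $1/\ell$.
- For $\theta=1$, let $a_1$ attain $H$ and take $\sigma_1=a_1a_1^*$.

All nonzero eigenvalues of these matrices are at least $1/(2d_0\ell)$.

**Step 2: Random labels.** Assign a grid value $\theta_i$ to each tensor factor, with $\theta\le\theta_i\le\theta+1/\ell$ for a common $\theta\in[0,1]$. Step 4 will fix the assignment. Put $u=a_{\theta_1}\otimes\cdots\otimes a_{\theta_\ell}$. Under $\mu_u$, the factors $\nu_i$ are independent.

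Define $L_i=\log(\nu_i^*(\sigma_{\theta_i})^{\theta_i}\nu_i)$. By (4.3), its mean under $\mu_u$ is at least $h(\theta_i)-2/\ell$. Its variance is at most $C\log^2\ell$. This follows from (4.2) when $0<\theta_i<1$, and directly from (1.1) at the endpoints.

Let $(\lambda_{i,b},e_{i,b})$, for $b=1,\dots,d_0$, be orthonormal eigenpairs of $\sigma_{\theta_i}$. Given the factors, draw independent labels $b_i$ with
$$\pi(b_i=b)=\lambda_{i,b}^{\theta_i}\,|\langle e_{i,b},\nu_i\rangle|^2\,\mathrm e^{-L_i}.$$
Put $c_i=-\log\lambda_{i,b_i}$. Under the joint law of factors and labels, the $c_i$ are independent and lie in $[0,\log(2d_0\ell)]$. Let $m$ be the mean of $\sum_ic_i$.

For a label string $\mathbf b$, write $e_{\mathbf b}=\bigotimes_ie_{i,b_i}$. Whenever all $\lambda_{i,b_i}>0$,
$$|\langle e_{\mathbf b},\omega\rangle|^2=\pi(\mathbf b)\exp\Big(\sum\nolimits_iL_i+\sum\nolimits_i\theta_ic_i\Big).\tag{4.4}$$

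**Step 3: The subspace.** Let $w=C_\eta\sqrt\ell\log\ell$, where $C_\eta$ depends only on $\nu$ and $\eta$. Define the deterministic objects
$$\mathcal B=\Big\{\mathbf b:\Big|\sum\nolimits_ic_i-m\Big|\le w\Big\},\qquad\mathcal V=\operatorname{span}\big(\{u\}\cup\{e_{\mathbf b}:\mathbf b\in\mathcal B\}\big).$$
The products $\prod_i\lambda_{i,b_i}$ sum to one, and each is at least $\mathrm e^{-m-w}$ on $\mathcal B$. Hence $\dim\mathcal V\le\mathrm e^{m+w}+1$.

Take $C_\eta$ large. Chebyshev's inequality bounds the joint probability of $\mathbf b\notin\mathcal B$ by $\eta/4$. Markov's inequality then gives $\mu_u\{\pi(\mathcal B)<1/2\}\le\eta/2$. Chebyshev's inequality also gives $\sum_iL_i\ge\sum_ih(\theta_i)-2-w$, except with $\mu_u$-probability $\eta/2$.

The vectors $e_{\mathbf b}$ are orthonormal, and $\sum_i\theta_ic_i\ge\theta(m-w)$ on $\mathcal B$. Sum (4.4) over $\mathcal B$. With $\mu_u$-probability at least $1-\eta$,
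$$\log Y_{\mathcal V}\ge\sum\nolimits_ih(\theta_i)+\theta m-2w-3.$$
By definition, $\ell h(\theta_i)\ge\mathcal E(\ell,r)-\theta_i\log r$. Using $\theta_i\le\theta+1/\ell$ and $r\le d_0^\ell$, we obtain
$$\log Y_{\mathcal V}\ge\mathcal E(\ell,r)-\theta(\log r-m)-2w-3-\log d_0.\tag{4.5}$$

**Step 4: Matching the dimension.** Suppose first that $\log r\ge w+1$. Start with all $\theta_i=0$, where $m=\ell\log d_0\ge\log r$. Raise the $\theta_i$ by $1/\ell$, one at a time and in cyclic order, until all equal one and $m=0$. Every assignment along this path has the form required in Step 2. Each move changes $m$ by at most $\log(2d_0\ell)$.

Stop at the first assignment with $m\le\log r-w-1$. Then
$$\dim\mathcal V\le r/\mathrm e+1\le r\qquad\text{and}\qquad0\le\log r-m\le w+1+\log(2d_0\ell).$$
The claim follows from (4.5).

If $\log r<w+1$, take $u=a_1^{\otimes\ell}$ and $\mathcal V=\operatorname{span}\{u\}$. By Chebyshev's inequality, with $\mu_u$-probability at least $1-\eta$,
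$$\log Y_{\mathcal V}\ge\ell H-w\ge\mathcal E(\ell,r)-2w-1.\qquad∎$$

### 4.3 Proof of Theorem 1.3

The vector $\omega$ is isotropic. For sufficiency, combine Theorem 2.1(1) with Proposition 4.1 at $\eta=(1-\alpha)/2$. The factor $\log(20r)\le C\ell$ is absorbed in the error term.

For necessity, combine Theorem 2.1(2) with Proposition 4.2 at $\eta=\alpha/40$. If the subspace has dimension below $r$, enlarge it. This can only lower the probability of injectivity. ∎

## 5 Second result: Embedding dimension versus injectivity

This section assumes (1.1) and (1.3). We use the small-ball method [KM15], in a form that allows exponentially small probabilities.

### 5.1 Additional background

Let $\tau$ be a density matrix with top eigenvector $a$, and put $L=\log(\nu^*\tau\nu)$. We have $X_a/d_0\le\nu^*\tau\nu\le\|\nu\|^2$. For $0\le s\le1$,
$$\mathbb E\big[L^2\max\{1,\mathrm e^L\}\big]\le C,\qquad\mathbb EL\ge-G,\qquad\mathbb E\,\mathrm e^{sL}\ge\mathrm e^{\psi(s)}.\tag{5.1}$$
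The first bound uses (1.1) and (1.3). The other two use the concavity of $\log x$ and $x^s$.

Next, we have
$$\max\{-Gs,\ -(1-s)H\}\le\psi(s)\le-Gs+Cs^2.\tag{5.2}$$
The lower bounds are Jensen's inequality under the base law and under the law with density $X_a$. The upper bound follows from (5.1) and the inequality $\mathrm e^{sL}\le1+sL+s^2L^2\max\{1,\mathrm e^L\}$.

Put
$$t(\gamma)=A(\gamma)+\gamma=\inf_{0<s\le1}\frac{\gamma+\psi(s)}s.$$
By (5.2) and $\psi(1)=0$, we have $t(0)=-G$, and $t(\gamma)=\gamma$ for $\gamma\ge H$. The function $t$ is concave and nondecreasing, so $0\le t(\gamma+\delta)-t(\gamma)\le t(\delta)-t(0)$ for $\delta>0$. Choosing $s=\min\{1,\sqrt\delta\}$ in the definition of $t(\delta)$ gives
$$|A(\gamma+\delta)-A(\gamma)|\le C(\sqrt\delta+\delta).\tag{5.3}$$

### 5.2 Truncated means of arbitrary marginals

For $T>0$, define
$$p(T)=\inf_{\|u\|=1}\mathbb E\min\big\{|\langle\omega,u\rangle|^2/T,\ 1\big\}.$$

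**Lemma 5.1 (Truncated means).** *There is a constant $C$ such that $p(\mathrm e^{-G\ell-C\sqrt\ell})\ge1/2$ and*
$$p\big(\mathrm e^{\ell t(\gamma)}\big)\ge\mathrm e^{-\ell\gamma-C\sqrt\ell}\qquad\text{for }0\le\gamma\le H.$$

*Proof.* Fix a unit vector $u$. By Corollary 3.3, $\log|\langle\omega,u\rangle|^2=\sum_iL_i$, where $L_i=\log(\nu_i^*\tau_i\nu_i)$. By (5.1), these terms have conditional means at least $-G$ and bounded conditional variances. Chebyshev's inequality proves the first claim.

The second claim uses an exponential change of measure. Since $\tau_i$ depends on the past, we choose the tilt adaptively by online gradient descent [Zin03].

Write $t=t(\gamma)\in[-G,H]$ and $y_i=L_i-t$. Set $s_1=0$, and let $s_{i+1}$ be the point of $[0,1]$ nearest to $s_i-y_i/\sqrt\ell$. For each $s\in[0,1]$,
$$(s_{i+1}-s)^2\le(s_i-s)^2-2(s_i-s)y_i/\sqrt\ell+y_i^2/\ell.$$
Sum over $i$, and take $s=0$ and $s=1$. This gives
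$$\min\Big\{\sum\nolimits_iy_i,\,0\Big\}\ge\sum\nolimits_is_iy_i-\mathcal R,\qquad\text{where }\ \mathcal R=\frac{\sqrt\ell}2+\frac1{2\sqrt\ell}\sum\nolimits_iy_i^2.\tag{5.4}$$

Let $m_i=\mathbb E[\mathrm e^{s_iL_i}\mid\nu_1,\dots,\nu_{i-1}]$. Define a probability measure $\mathbb Q$, equivalent to $\mathbb P$, by
$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\prod_i\frac{\mathrm e^{s_iL_i}}{m_i}.$$
By (5.1) and (5.2), $m_i\ge\mathrm e^{\psi(s_i)}\ge\mathrm e^{-G}$. It follows from (5.1) that $\mathbb E_{\mathbb Q}\,y_i^2\le C$, so $\mathbb E_{\mathbb Q}\mathcal R\le C\sqrt\ell$.

The definition of $t$ gives $\psi(s)-st\ge-\gamma$ for all $s\in[0,1]$. Jensen's inequality and (5.4) now yield
$$\begin{aligned}
\log\mathbb E\min\big\{\mathrm e^{\sum_iy_i},1\big\}
&\ge\mathbb E_{\mathbb Q}\Big[\min\Big\{\sum\nolimits_iy_i,0\Big\}+\sum\nolimits_i(\log m_i-s_iL_i)\Big]\\
&\ge\mathbb E_{\mathbb Q}\Big[\sum\nolimits_i\big(\psi(s_i)-s_it\big)-\mathcal R\Big]\ \ge\ -\ell\gamma-C\sqrt\ell.\qquad∎
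\end{aligned}$$

### 5.3 From one vector to a subspace

**Imported Theorem 5.2 (Relative Vapnik–Chervonenkis inequality [BBL05, Thm. 5.1]).** *Let $\mathcal S$ be a class of sets with growth function $\Pi$. Let $\mathbb P_k$ be the empirical measure of $k$ iid samples, and put $\kappa=k^{-1}\log(4\Pi(2k)/\delta)$. With probability at least $1-\delta$, every $S\in\mathcal S$ satisfies $\mathbb P(S)-\mathbb P_k(S)\le2\sqrt{\kappa\,\mathbb P(S)}$. In particular, $\mathbb P_k(S)\ge\mathbb P(S)/2-2\kappa$.*

**Lemma 5.3 (OSI via truncated means).** *There is a universal constant $\mathrm C_2$ with the following property. If $k\ge2r$ and $p(T)\ge\mathrm C_2(r/k)\log(\mathrm ek/r)$, then $\Omega$ is an $(r,\,Tp(T)/8)$-OSI.*

*Proof.* Fix an $r$-dimensional subspace $\mathcal V$. For $x\in\mathcal V$, let
$$S_x=\big\{\omega:\max\{|\mathrm{Re}\langle\omega,x\rangle|,|\mathrm{Im}\langle\omega,x\rangle|\}>1\big\}.$$
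In terms of $P_{\mathcal V}\omega$, each $S_x$ is a union of four halfspaces in real dimension at most $2r$. Sauer's lemma gives $\Pi(2k)\le(2\mathrm ek/(2r+1))^{4(2r+1)}$. At $\delta=1/20$, a suitable $\mathrm C_2$ therefore ensures $\kappa\le p(T)/8$.

For a unit vector $u\in\mathcal V$ and $z>0$, take $x=\sqrt{2/z}\,u$. Then
$$\{|\langle\omega,u\rangle|^2>z\}\subseteq S_x\subseteq\{2|\langle\omega,u\rangle|^2>z\}.$$
On the event of Imported Theorem 5.2, all such $u$ and $z$ satisfy
$$\mathbb P_k\{2|\langle\omega,u\rangle|^2>z\}\ge\tfrac12\mathbb P\{|\langle\omega,u\rangle|^2>z\}-2\kappa.$$
Integrating over $0<z<T$ gives $2\|\Omega^*u\|^2\ge Tp(T)/2-2\kappa T\ge Tp(T)/4$. ∎

### 5.4 Proof of Theorem 1.4

**Lower bound.** Put $\gamma=\ell^{-1}\log(k/r)$, and let $C_1=C_1(\nu)$ be a large constant.

Suppose $\gamma>C_1/\sqrt\ell$. Set $\gamma'=\min\{H,\gamma-C_1/\sqrt\ell\}$ and $T=\mathrm e^{\ell t(\gamma')}$. The function $x^{-1}\log(\mathrm ex)$ decreases on $[1,\infty)$, so
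$$(r/k)\log(\mathrm ek/r)\le(1+\ell H+C_1\sqrt\ell)\,\mathrm e^{-\ell\gamma'-C_1\sqrt\ell}.$$
For $C_1$ large, Lemma 5.1 verifies the hypothesis of Lemma 5.3. Hence $\log\alpha_\star\ge\ell A(\gamma')-C\sqrt\ell$. Since $A$ is constant on $[H,\infty)$, we have $A(\gamma')=A(\gamma-C_1/\sqrt\ell)$. By (5.3), this is at least $A(\gamma)-C\ell^{-1/4}$.

Suppose instead that $\gamma\le C_1/\sqrt\ell$. For a large universal $\mathrm C_0$ and $k\ge\mathrm C_0r$, Lemma 5.3 applies with the first claim of Lemma 5.1. Together with (5.3), it gives
$$\log\alpha_\star\ge-G\ell-C\sqrt\ell\ge\ell A(\gamma)-C\ell^{3/4}.$$

**Upper bound.** Fix $s\in(0,1]$. Let $a$ attain $\psi(s)$, and put $u=a^{\otimes\ell}$. Subadditivity of $x\mapsto x^s$ gives $\mathbb E\|\Omega^*u\|^{2s}\le k^{1-s}\mathrm e^{\ell\psi(s)}$. For an $(r,\alpha)$-OSI, this expectation is at least $\alpha^s/2$. Thus
$$\alpha^s\le2k^{1-s}\mathrm e^{\ell\psi(s)}\qquad\text{for all }0<s\le1.\tag{5.5}$$
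Take logarithms and optimize over $s$. By (5.3),
$$\log\alpha\le\ell A\big(\ell^{-1}\log(2k)\big)+\log2\le\ell A(\ell^{-1}\log k)+C\sqrt\ell.\qquad∎$$

## 6 Third result: Arbitrary Kronecker product columns

*Proof of Theorem 1.5.* Write the squared norm of column $j$ as $w_jd_0^\ell$. Isotropy gives $\mathbb E\sum_jw_j=1$.

Independently of $\Omega$, draw $u=a_1\otimes\cdots\otimes a_\ell$, where the $a_i$ are iid uniform unit vectors in $\mathbb F^{d_0}$. For any fixed unit vector $v\in\mathbb F^{d_0}$, the variable $d_0|\langle v,a_i\rangle|^2$ has the law of $X_a$ under the spherical distribution. For $0<s\le1$, subadditivity and concavity of $x^s$ give
$$\mathbb E\|\Omega^*u\|^{2s}\le\mathrm e^{\ell\psi_{\rm sph}(s)}\,\mathbb E\sum\nolimits_jw_j^s\le k^{1-s}\mathrm e^{\ell\psi_{\rm sph}(s)}.$$
Conditioning on $u$ and using the OSI property shows that the left side is at least $\alpha^s/2$. So (5.5) holds with $\psi=\psi_{\rm sph}$. The first inequality follows as in Section 5.4.

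The function $\psi_{\rm sph}$ is smooth on $[0,1]$, with $\psi_{\rm sph}(1)=0$ and $\psi_{\rm sph}'(1)=H_{\rm sph}$. Hence
$$\psi_{\rm sph}(s)\le-(1-s)H_{\rm sph}+C(1-s)^2.$$
Substituting $s=1-\ell^{-1/2}$ into (5.5) proves the second inequality. ∎

## 7 Conclusion

For iid columns, the OSI property at constant injectivity is governed by size-biased leverage. For Khatri–Rao columns, the worst-case leverage reduces to an optimization over one tensor factor. This gives the exact exponent at every subspace dimension. Through [CEMT25, Sec. 2], the smaller embedding dimensions carry over to the randomized SVD, the Nyström approximation, and sketch-and-solve.

The error terms have unspecified constants, so the results describe large tensor orders. The lower bounds concern the OSI property, and a particular algorithm may succeed without it.

Two questions remain open when $r$ is exponential in $\ell$. The first is the exact tradeoff at exponentially small injectivity. The second is whether dependent Kronecker product columns can beat the spherical threshold of Theorem 1.3.

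## Appendix A: Exponents of the standard base distributions

For a rotationally invariant distribution, the law of $X_a$ does not depend on $a$. Then $H=\psi'(1)$ and $G=-\psi'(0)$. Let $\gamma_{\rm E}$ denote Euler's constant.

| Distribution | Law of $X_a$ | $\mathrm e^{\psi(s)}$ | $H$ | $G$ |
|---|---|---|---|---|
| Real Gaussian | $\chi_1^2$ | $2^s\Gamma(s+\frac12)/\sqrt\pi$ | $2-\gamma_{\rm E}-\log2$ | $\gamma_{\rm E}+\log2$ |
| Complex Gaussian | exponential | $\Gamma(1+s)$ | $1-\gamma_{\rm E}$ | $\gamma_{\rm E}$ |
| Real spherical, $d_0=2$ | $1+\cos\phi$, $\phi$ uniform | $2^s\Gamma(s+\frac12)/(\sqrt\pi\,\Gamma(1+s))$ | $1-\log2$ | $\log2$ |
| Complex spherical, $d_0=2$ | uniform on $[0,2]$ | $2^s/(1+s)$ | $\log2-\frac12$ | $1-\log2$ |

The remaining cases have $d_0=2$.

**Steinhaus.** Here $X_a=1+c\cos\phi$, where $\phi$ is uniform and $c$ ranges over $[0,1]$. The expectation of a convex function of $X_a$ is even and convex in $c$, so $c=1$ is extremal. The constants agree with the real spherical case.

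**Rademacher.** For $|x|\le1$, put
$$f(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)}\le x^2\log2.$$
Equality holds at $x=0$ and $x=1$. In the real case, $X_a$ is uniform on $\{1\pm x\}$, so $H=\log2$. In the complex case, $X_a$ is uniform on $\{1\pm x,1\pm y\}$, where $(x,y)$ ranges over the unit disk. Thus $H=\max\frac12(f(x)+f(y))=\frac12\log2$.

**The function $h$ for complex spherical factors.** By symmetry, take $a=e_1$. The objective in (1.2) is concave in $\sigma$ and invariant under conjugation by $\operatorname{diag}(1,-1)$. So diagonal $\sigma$ suffice, and
$$h(\theta)=\log2+\max_{0\le p\le1}\int_0^12x\log\big((1-p)^\theta x+p^\theta(1-x)\big)\,\mathrm dx.$$
For the numerical example in Section 1.2, the optimum lies near $\theta=0.85$ and $p=0.11$.
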